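# A Short Proof of Grötschel's Description of the Monotone 2-Matching Polytope on a Complete Graph

Claude

*Autonomous unpublished manuscript*

**Abstract:** *M. Grötschel [4] found a complete and non-redundant linear description of the convex hull of the 2-matchings in the complete graph on $n\ge4$ nodes. We give a short proof. One exchange on a triangle with a pendant edge yields all non-trivial facets, and the 2-matchings on which it is performed also show why there are no others.*

## 1. Introduction and Notation

J. Edmonds [3] described the convex hull of the 2-matchings of a graph by linear inequalities, and M. Grötschel [4, Theorems 9 and 10] determined which of them are needed for a complete graph. Grötschel removes the superfluous inequalities by three redundancy lemmas. He then divides the others into two families and proves separately for each that they define facets.

In this note both directions rest on one object: a 2-matching that attains equality and has degree one at a prescribed node. Every non-trivial facet has such 2-matchings, and this replaces the redundancy lemmas. Conversely, a single exchange in them treats both families together. Edmonds's theorem enters only to give completeness, as it does in [4]. We prove it in the appendix, so that only elementary polyhedral theory is assumed.

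Throughout, $K_n=[V,E]$ is the complete graph on $n\ge4$ nodes. A *2-matching* is a set of edges in which every node has degree at most two. For a node set $W$, the edges with both ends in $W$ form $E(W)$, and those with exactly one end in $W$ form $\omega(W)$. We write $x(F)=\sum_{e\in F}x_e$, and $x^F$ is the incidence vector of $F$.

We use the following standard facts about a full-dimensional polytope. A valid inequality defines a facet if and only if the affine hull of its face is a hyperplane. This hyperplane determines the inequality up to a positive factor. A system of valid inequalities describes the polytope if and only if each facet is defined by one of them.

## 2. The polytope and its inequalities

Let $\tilde Q^n_{2M}$ be the convex hull of the incidence vectors of the 2-matchings in $K_n$. It contains the origin and the unit vectors, so it is full-dimensional. Consider the inequalities

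$$
\begin{aligned}
&(1)\quad x_e\ge0 && (e\in E),\\
&(2)\quad x_e\le1 && (e\in E),\\
&(3)\quad x(\omega(v))\le2 && (v\in V),\\
&(4)\quad x(E(W))+x(Z)\le |W|+\tfrac{|Z|-1}{2} && (W\subset V,\ Z\subset\omega(W),\ |Z|\text{ odd}).
\end{aligned}
$$

The first three are clearly valid. The inequalities (4) are the *2-matching constraints*. When one of them is fixed, we abbreviate it to $x(S)\le r$, where $S=E(W)\cup Z$. The edges of $Z$ are its *teeth*, and their ends in $W$ are its *roots*. A 2-matching is *tight* if it has exactly $r$ edges in $S$.

Following M. W. Padberg and M. R. Rao [7] (see also [5]), we measure the slack of (4) by

$$
D(x)=\sum_{v\in W}\bigl(2-x(\omega(v))\bigr)+\sum_{e\in Z}(1-x_e)+\sum_{e\in\omega(W)-Z}x_e .
$$

**Proposition 1**

*The constraint (4) is equivalent to $D(x)\ge1$ and is valid for $\tilde Q^n_{2M}$. A 2-matching $M$ is tight if and only if one term of $D(x^M)$ is $1$ and all other terms are $0$.*

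**Proof**

Since $\sum_{v\in W}x(\omega(v))=2x(E(W))+x(\omega(W))$, we have $D(x)=1+2(r-x(S))$. For a 2-matching, $D$ is therefore odd, and its terms are non-negative integers. □

**Theorem 2** [3]

*The inequalities (1)–(4) describe $\tilde Q^n_{2M}$.*

The proof is in the appendix. The theorem is not used before Theorem 6.

## 3. Trivial and superfluous inequalities

Call a 2-matching constraint *admissible* if

(i) $|Z|\ge3$ and the teeth are pairwise disjoint, or

(ii) $|Z|=1$ and $|W|\ge4$.

In both cases $|W|\ge3$ and $r\ge4$.

**Proposition 3**

*In the system formed by (1)–(3) and the admissible constraints, none of the inequalities (1)–(3) is redundant.*

**Proof**

Take the points $-x^{\{e\}}$, $2x^{\{e\}}$ and $x^F$, where $F$ consists of three edges at $v$. They violate $x_e\ge0$, $x_e\le1$ and $x(\omega(v))\le2$, respectively. Each satisfies all other inequalities (1)–(3), and also $x(S)\le3<r$ for every admissible constraint. □

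Some 2-matching constraints are identical with an inequality (2) or (3). As in [4], we set these aside.

**Lemma 4**

*A 2-matching constraint which defines a facet of $\tilde Q^n_{2M}$ and is not one of the inequalities (2), (3) is admissible.*

**Proof**

The facet spans the hyperplane $x(S)=r$, so it lies in none of the other hyperplanes $x(\omega(v))=2$ and $x_e=0$. Hence every node has degree at most one in some tight 2-matching, and every edge belongs to some tight 2-matching.

a) Let $u$ be any root, and let $M$ be tight with degree at most one at $u$. The term of $u$ is then the only non-zero term of $D(x^M)$, so

$$
(5)\qquad M\cap\omega(W)=Z,\quad u\text{ has degree }1,\quad\text{all other nodes of }W\text{ have degree }2 .
$$

Thus $u$ lies on exactly one tooth and on no edge of $M\cap E(W)$. If $|Z|=1$, then $M\cap E(W)$ is 2-regular on $W-\{u\}$. This set is non-empty, since the constraint is not of type (2). Hence $|W|\ge4$.

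b) Suppose that two teeth share a node $z$. By a), $z\notin W$. As $|Z|$ is odd, there is a third tooth, and it avoids $z$ because $Z$ lies in the 2-matching $M$. Its root $v$ has no other tooth, so $vz\in\omega(W)-Z$. For a tight 2-matching containing $vz$, the term of $vz$ is the only non-zero term of $D$. This 2-matching therefore contains all teeth and has three edges at $z$, a contradiction. □

## 4. The non-trivial facets

**Theorem 5**

*Let $n\ge4$. A 2-matching constraint which is not one of the inequalities (2), (3) defines a facet of $\tilde Q^n_{2M}$ if and only if it is admissible.*

**Proof**

"only if": This is Lemma 4.

"if": Let $bx=b_0$ hold for all tight 2-matchings. We show that this equation is a multiple of $x(S)=r$.

1) *A tight 2-matching.* Let $u$ be any root and $t$ its tooth. We add edges to $Z$ to obtain a 2-matching $M$ satisfying (5). If $u$ is the only root, add a cycle through $W-\{u\}$. Otherwise pair off the other roots, and join one pair by a path through all non-roots of $W$ and each remaining pair by an edge. Then $M\subset S$, and $M$ is tight by Proposition 1. The order of the non-roots is arbitrary, so $M$ can be made to contain any given edge between two of them.

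2) *The exchange.* Let $vw\in M\cap E(W)$ and $N=M-\{t,vw\}$. In $N$, the node $u$ has degree zero, and $v,w$ have degree one. Adding to $N$ any one of the pairs

$$
\{t,vw\},\qquad\{t,uv\},\qquad\{t,uw\},\qquad\{uv,uw\}
$$

therefore gives a tight 2-matching. The four pairs must have the same $b$-weight, that is,

$$
(6)\qquad b_t=b_{uv}=b_{uw}=b_{vw}.
$$

3) *Edges in $S$.* Every $v\in W-\{u\}$ lies on an edge of $M\cap E(W)$. By (6), all edges of $S$ at the root $u$ have the same coefficient. Any two roots are joined by an edge of $S$, so this coefficient is the same number $\alpha$ for all roots. Each remaining edge of $S$ joins two non-roots of $W$. It can be placed in $M$, so by (6) its coefficient is $\alpha$ too.

4) *Edges outside $S$.* Write such an edge as $vz$ with $z\notin W$. If $v=u$ or $v\notin W$, take $M$. Otherwise choose $vw\in M\cap E(W)$ and take $N\cup\{t,uw\}$. In either case we have a tight 2-matching inside $S$ in which $v$ and $z$ have degree at most one. Adding $vz$ gives another tight 2-matching, so $b_{vz}=0$.

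Thus $b=\alpha x^S$ and $b_0=\alpha r$. The affine hull of the face is the hyperplane $x(S)=r$, and the face is a facet. □

We arrive at the main theorem of [4].

**Theorem 6**

*For $n\ge4$, the inequalities (1)–(3), together with those inequalities (4) that satisfy (i) or (ii), form a complete and non-redundant description of $\tilde Q^n_{2M}$.*

**Proof**

By Theorem 2 and Lemma 4, every facet is defined by an inequality of this system, so the system is complete. By Proposition 3, none of (1)–(3) can be dropped.

By Theorem 5, an admissible constraint defines a facet. As its coefficients are 0 or 1, another inequality of the system could define the same facet only by being identical with it. It differs from (1)–(3) because $r\ge4$. It differs from the other admissible constraints because $S$ determines $W$, as the set of nodes on at least two edges of $S$, and hence determines $Z$. So it cannot be dropped either. □

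The closest earlier argument is Grötschel's treatment of case (ii). It likewise compares the coefficients of an unknown equation, and among the 2-matchings it uses is a tooth together with a cycle. The simplification here is that the four pairs behind (6) work for any number of teeth, and that the same condition (5) gives necessity.

The idea of examining tight solutions which leave a node unsaturated is familiar from ordinary matchings; see L. Lovász [6]. W. Cook and W. R. Pulleyblank [2] characterized the minimal linear system for simple $b$-matchings in arbitrary graphs. That more general result is not used here.

## Appendix. Proof of Theorem 2

The methods of this appendix are known. Lemma 7 is Edmonds's theorem on ordinary matchings [3], with the proof of Lovász [6]. The reduction to it uses node splitting and edge subdivision, which go back to W. T. Tutte [8] and were applied to polyhedra by J. Aráoz, W. H. Cunningham, J. Edmonds and J. Green-Krótki [1].

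**Lemma 7**

*Let $G$ be a graph with at least one edge, and let $y\ge0$ be a vector on its edges. Put $s(p)=1-y(\omega(p))$ for each node $p$. If $s\ge0$ and*

$$
(7)\qquad \sum_{p\in U}s(p)+y(\omega(U))\ge1\quad\text{for all node sets }U\text{ with }|U|\text{ odd},
$$

*then $y$ is a convex combination of incidence vectors of matchings in $G$.*

**Proof**

Condition (7) is equivalent to $y(E(U))\le(|U|-1)/2$. The matching polytope is full-dimensional and satisfies all the stated inequalities. Let $cy\le c_0$ define a facet lying in no hyperplane $y_e=0$ or $s(p)=0$. It suffices to show that this facet is defined by an inequality (7).

Call a matching *optimal* if its $c$-weight is $c_0$. Every edge lies in an optimal matching, so $c\ge0$. Let $H$ be the graph of the edges with $c_e>0$, and let $U$ be the node set of a component of $H$ that has an edge. Deleting the edges outside $H$ preserves optimality, so every node is missed by an optimal matching in $H$.

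Suppose that an optimal matching $M$ in $H$ misses two nodes $p,q\in U$. Choose $M,p,q$ with the distance from $p$ to $q$ in $H$ minimal. By optimality, $pq$ is not an edge of $H$, so a shortest path from $p$ to $q$ has an inner node $z$. By minimality, $M$ covers $z$.

Take an optimal matching $N$ in $H$ that misses $z$. The component of $M\triangle N$ at $z$ is a path $P$ starting at $z$. The matchings $M\triangle P$ and $N\triangle P$ have total weight $2c_0$, so both are optimal. Each of $p,q$ can lie on $P$ only as its other end. Hence $M\triangle P$ misses $z$ and one of $p,q$, contradicting minimality.

So every optimal matching in $H$ misses at most one node of $U$, and some optimal matching in $H$ misses exactly one. It follows that $|U|$ is odd and that every optimal matching in $G$ has $(|U|-1)/2$ edges in $E(U)$, as required. □

**Proof of Theorem 2**

Let $x$ satisfy (1)–(4). Form a graph $G$ with two nodes $v',v''$ for each $v\in V$ and two nodes $e_u,e_v$ for each $e=uv\in E$. Join $e_u$ to $e_v$ by an edge with $y$-value $1-x_e$. Whenever $v\in e$, join $e_v$ to $v'$ and to $v''$ by edges with $y$-value $x_e/2$. Then $y\ge0$, and

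$$
s(e_v)=0,\qquad s(v')=s(v'')=1-\tfrac12x(\omega(v))\ge0 .
$$

We check (7) for an odd set $U$.

a) Suppose that $U$ contains exactly one of $v',v''$ for some $v$. Each path $v'e_vv''$ has an edge in $\omega(U)$. So the left side of (7) is at least $s(v')+\frac12x(\omega(v))=1$.

b) Otherwise let $W=\{v: v',v''\in U\}$, and let $Z$ consist of the edges $e=uv$ with exactly one of $e_u,e_v$ in $U$. Since $|U|$ is odd, so is $|Z|$. For $e=uv$ consider the sequence

$$
\{u',u''\},\quad\{e_u\},\quad\{e_v\},\quad\{v',v''\}.
$$

Each of these sets lies inside or outside $U$, and the three steps between them carry total $y$-values $x_e$, $1-x_e$, $x_e$. The middle step crosses the boundary of $U$ exactly when $e\in Z$. The number of crossing steps is odd exactly when $e\in\omega(W)$.

An edge of $Z-\omega(W)$ thus contributes $(1-x_e)+x_e=1$ to $y(\omega(U))$, which gives (7). If there is no such edge, then $Z\subset\omega(W)$. Each $e\in Z$ then contributes at least $1-x_e$, and each $e\in\omega(W)-Z$ contributes $x_e$. So the left side of (7) is at least $D(x)$, and $D(x)\ge1$ by Proposition 1.

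By Lemma 7, $y$ is a convex combination, with positive coefficients, of incidence vectors of matchings $L$ in $G$. Every such $L$ covers all nodes $e_v$, since $s(e_v)=0$. Put $M_L=\{e=uv: e_ue_v\notin L\}$. Each edge of $M_L$ at $v$ uses up one of $v',v''$, so $M_L$ is a 2-matching. Since $x_e=1-y_{e_ue_v}$, the same convex combination of the vectors $x^{M_L}$ equals $x$. □

## References

[1] J. Aráoz, W. H. Cunningham, J. Edmonds and J. Green-Krótki, "Reductions to 1-Matching Polyhedra", Networks 13 (1983) 455–473.

[2] W. Cook and W. R. Pulleyblank, "Linear Systems for Constrained Matching Problems", Mathematics of Operations Research 12 (1987) 97–120.

[3] J. Edmonds, "Maximum Matching and a Polyhedron with 0,1-Vertices", Journal of Research of the National Bureau of Standards 69B (1965) 125–130.

[4] M. Grötschel, "The Monotone 2-Matching Polytope on a Complete Graph", Operations Research Verfahren XXIV (1977) 72–84.

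[5] A. N. Letchford and D. O. Theis, "Odd Minimum Cut Sets and b-Matchings Revisited", arXiv:math/0607088 (2006).

[6] L. Lovász, "Graph Theory and Integer Programming", Annals of Discrete Mathematics 4 (1979) 141–158.

[7] M. W. Padberg and M. R. Rao, "Odd Minimum Cut-Sets and b-Matchings", Mathematics of Operations Research 7 (1982) 67–80.

[8] W. T. Tutte, "A Short Proof of the Factor Theorem for Finite Graphs", Canadian Journal of Mathematics 6 (1954) 347–352.
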